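# PERSISTENT OSCILLATIONS OF ITERATED MODIFIED HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berlinet and Biau proved that the quantiles of an iterated modified histogram reach the empirical quantiles, provided the number $m$ of cells divides the sample size $n$ and the trajectory meets a closeness assumption. We show that without divisibility even convergence can be impossible. Let $m=\lfloor n^s\rfloor$ with $1/2<s<1$. For a set of $n$ of density one, for all distinct observations and every initial density with invertible distribution function, the vector of quantiles has no limit, and some quantile passes infinitely often beyond the neighbours of its empirical counterpart. For this last property, the order $m\asymp\sqrt n$ is the exact threshold along certain sequences of pairs $(n,m)$. We also construct pairs, with $m$ and $n/m$ arbitrarily large, for which every trajectory misplaces a fixed fraction of a cell infinitely often.

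**Keywords.** Modified histogram estimate, dynamical system, quantile, resonance, lower bound.

**American Mathematical Society subject classification.** 62 G 07, 37 E 05.

## 1 Introduction

Let $X_1,\dots,X_n$ be real observations and $g$ a density. Cut the line into $m$ intervals, or *cells*, of $g$-probability $1/m$, and let $N_i$ be the number of observations in the $i$-th cell. The *modified histogram* of Barron [1] is the density
$$Bg=\frac{N_i+1}{n/m+1}\,g\quad\text{on the } i\text{-th cell}.$$
Barron, Györfi, and van der Meulen [2] proved its consistency in information divergence when $m\to\infty$, $n/m\to\infty$ and the true density has finite divergence from $g$.

Berlinet and Biau [3] fixed the sample and studied the trajectory $\{B^pg\}_{p\ge0}$. Selection among the iterates was later considered by Rouvière [6]. The main theorem of [3] assumes that $m$ divides $n$, together with a condition (H) that keeps the quantiles of $B^pg$ close to the empirical ones. It states that the trajectory becomes stationary.

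If $m$ does not divide $n$, no density is stationary. The natural substitute is that each quantile converges to the corresponding order statistic, and [3] reports this behaviour from simulations when discussing the case $n=10$, $m=4$. The discussion there relies on closeness assumptions (HLi) and (HRi), which confine a quantile between the two neighbours of that order statistic. We know of no later published result on this question.

The present paper shows that the extension is false in general. For most pairs $(n,m)$ with $m$ beyond $\sqrt n$, neither convergence nor the closeness assumptions can hold, whatever the sample and the initial density. Section 2 sets the notation and treats a case where convergence does occur. The results are stated in Section 3 and proved in Section 4.

## 2 Quantiles of the iterates

Throughout, $2\le m\le n$ and the observations $X_{(1)}<\dots<X_{(n)}$ are distinct. As in [3], the distribution function of $g$ is invertible. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to $\mathbb Z$, and we put
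$$k=n/m,\qquad K=k+1,\qquad \varepsilon=1/K,\qquad \theta=\{k\},\qquad\theta_i=\{ik\}.$$
We denote:

- by $G_p$ the distribution function of $B^pg$, and by $q_i^p$ its quantile of order $i/m$, so that cell $i$ is $]q_{i-1}^p,q_i^p]$;
- by $z_i=X_{(\lfloor ik\rfloor+1)}$ the empirical quantile, $1\le i\le m-1$;
- by $e_i^p=\#\{l:X_l\le q_i^p\}-ik$ the *excess*, with $e_0^p=e_m^p=0$;
- by $\alpha_i^p=1+\varepsilon d_i^p$, where $d_i^p=e_i^p-e_{i-1}^p$, the Barron coefficient of cell $i$.

The *mass* of a set is $n+m$ times its probability under $B^pg$. Each cell thus has mass $K$.

**Definition.** The $i$-th quantile is *trapped* if $|e_i^p|<1$ for all large $p$.

If $ik$ is an integer, this means that $q_i^p$ is stationary. Otherwise it means that eventually
$$X_{(\lfloor ik\rfloor)}\le q_i^p<X_{(\lfloor ik\rfloor+2)},$$
which is what (HLi) and (HRi) require, up to an endpoint.

**Proposition 1** *Assume that $m$ divides $2n$ but not $n$, and that the quantiles of even index are stationary. Then $q_i^p\to z_i$ for every odd $i$.*

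**Proof.** For large $p$ we have $e_{i\pm1}=0$, so $\alpha_i=1+\varepsilon e_i$ and $\alpha_{i+1}=1-\varepsilon e_i$, with $|e_i|\ge1/2$. Fix $t\in\,]z_i,q_{i+1}[$, and let $\rho\le1$ be the ratio of the masses of $]z_i,t]$ and $]z_i,q_{i+1}]$.

A step with $e_i<0$ leaves $\rho$ unchanged. A step with $e_i>0$ does not decrease it, because the larger coefficient is on the left. If moreover $q_i^p\ge t$, the numerator is multiplied by at least $1+\varepsilon/2$. The denominator, made of cell $i+1$ and a part of cell $i$, does not increase. This can occur only finitely often, so $\limsup q_i^p\le z_i$. The other inequality is symmetric. ∎

For $n=10$ and $m=4$, this proves the convergence to $X_{(3)}$ and $X_{(8)}$ left open in [3], as soon as the median is stationary.

## 3 Asymptotic results

Suppose that $m$ does not divide $n$, and put
$$r=\frac{m}{\gcd(n,m)},\qquad\kappa=\|k\|,\qquad\beta=\min_{1\le b\le4/\kappa}\|bk\|,\qquad\gamma=\kappa\beta,$$
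the minimum being over integers $b$. The number $\gamma$ depends only on $\theta$. It is bounded away from zero in a neighbourhood of any irrational value of $\theta$.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. If*
$$\gamma k\ge C_0\qquad\text{and}\qquad\gamma r\ge C_0k,$$
*then, for every sample and every $g$, at least $\gamma m/(10C_0k)$ of the quantiles with $ik\notin\mathbb N$ are not trapped, and $(q_1^p,\dots,q_{m-1}^p)$ has no limit as $p\to\infty$.*

For coprime $n$ and $m$, the second condition reads $m^2\ge C_0n/\gamma$.

**Corollary 1** *Let $1/2<s<1$ and $m=\lfloor n^s\rfloor$. The conclusions of Theorem 1 hold for a set of $n$ of natural density one.*

The mechanism is a resonance. When $\theta_i$ is very small, the $i$-th quantile is almost at rest, while the next one keeps oscillating. These oscillations drain the cell between them at a rate of order $k^{-2}$ per step. The rare jumps of the $i$-th quantile compensate at a rate of order at most $\theta_i/k$. The drain prevails when $\theta_i\ll1/k$, and such indices exist when $r\gg k$.

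The next result shows that the order $\sqrt n$ cannot be lowered as far as trapping is concerned.

**Theorem 2** *Fix an irrational $\theta_*\in\,]0,1/300[$. Let $(n,m)$ run through a sequence such that $m$ and the remainder $R$ of $n$ modulo $m$ are prime, $R/m\to\theta_*$ and $n/m\to\infty$. Far enough in the sequence:*

- *(a) if $m/\sqrt n\to\infty$, no trajectory has all its quantiles trapped;*
- *(b) if $m/\sqrt n\to0$, then for every $g$ there is a nonempty open set of samples on which $|e_i^p|<1$ for all $i$ and $p$.*

Sequences of both kinds exist, by the prime number theorem [4]. The set in (b) has positive probability when the observations are independent with a positive density.

When all quantiles are trapped and $k$ is large, one may expect $G_p(z_i)-i/m$ to be of order $1/n$. Our last result gives examples where it returns forever to the order $1/m$ of a whole cell.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $Q\ge1/c$ be prime, let $m\ge m_0(Q)$ be odd, and let $n=((Q-2)m+1)/2$. Then, for every sample and every $g$,*
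$$\limsup_{p\to\infty}\ \max_i\Big|G_p(z_i)-\frac im\Big|\ge\frac cm
\qquad\text{and}\qquad
\limsup_{p\to\infty}\ \max_i|e_i^p|\ge c\sqrt{\frac nm}.$$

Here $n/m$ differs by only $1/(2m)$ from a half-integer, the case of Proposition 1. Letting $Q\to\infty$ gives pairs with $m\to\infty$ and $n/m\to\infty$, as consistency requires. We do not estimate $m_0(Q)$.

Theorem 2(b) asserts trapping, not convergence. We do not decide whether the quantiles converge when $m$ is of order $n^{1/3}$. Our results are also compatible with the final conjecture of [3], which predicts oscillation around $z_i$ when $ik\notin\mathbb N$ but does not say that it dies out.

## 4 Proofs

We omit the index $p$ when possible, and a prime denotes the value at time $p+1$. We write $x^\pm=\max(\pm x,0)$ and
$$y_i(t)=(n+m)\big(G_p(t)-i/m\big),\qquad y_i=y_i(z_i),\qquad J_i=d_i-d_{i+1}.$$
Thus $y_i\le0$ if and only if $e_i>0$, and $\alpha_i-\alpha_{i+1}=\varepsilon J_i$.

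For a bounded sequence $u$, let $\langle u\rangle$ be the limit of its Cesàro means along a free ultrafilter. This average is linear and positive, and $\langle u'-u\rangle=0$. The *frequency* of a set of times is the average of its indicator.

### 4.1 Two lemmas

The first lemma restates two arguments of [3, Section 4].

**Lemma 1** *(a) We have $y_i(t)'=\alpha_iy_i(t)+e_i$ on cell $i$, and $y_i(t)'=\alpha_{i+1}y_i(t)+e_i$ on cell $i+1$. In particular $q_i'-q_i$ has the sign of $-e_i$.*

*(b) If cell $i$ contains a fixed interval of positive length for all large $p$, then $e_i\le0$ infinitely often and $e_{i-1}\ge0$ infinitely often.*

**Proof.** Part (a) follows from $mG_{p+1}(q_i^p)=\sum_{j\le i}\alpha_j=i+\varepsilon e_i$.

In (b), the mass of the interval is bounded, hence so is $P_p=\prod_{l<p}\alpha_i^l$. Suppose that eventually $e_i>0$, so that $e_i\ge1/m$. For $t$ in the interval, $y_i(t)/P_p$ increases by $e_i/P_{p+1}$ at each step and tends to $+\infty$. This contradicts $y_i(t)\le0$. The second assertion is symmetric. ∎

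Suppose that $z_i$ lies in cell $i$ or $i+1$, and let $\bar\alpha_i$ be the coefficient of that cell. Since $y_ie_i\le0$,
$$y_i'=\bar\alpha_iy_i+e_i,\qquad|y_i'|\le\max\big(|e_i|,\ \bar\alpha_i|y_i|-|e_i|\big),\tag{1}$$
and $|y_i'|\le|e_i|$ whenever $e_i$ changes sign. Iterating (1) gives, for $s<t$,
$$y_i^t=y_i^s\prod_{s\le l<t}\bar\alpha_i^l+\Sigma,\qquad\Sigma=\sum_{s\le p<t}e_i^p\prod_{p<l<t}\bar\alpha_i^l.\tag{2}$$

**Lemma 2** *If $k\ge3$ and all quantile sequences converge in $[-\infty,\infty]$, then they are all trapped.*

**Proof.** Each $e_i$ eventually takes at most two values, which differ by one, and the value $0$ is absorbing. The excess of an untrapped quantile is therefore eventually positive or eventually negative.

In the first case, take the least $i$ such that eventually $e_i>0$. Then $e_{i-1}\le0$ infinitely often, so eventually $e_{i-1}\le1$. Cell $i$ thus keeps the observations with ranks in $](i-1)k+1,ik]$, and there are at least two of them. This contradicts Lemma 1(b). The second case is symmetric. ∎

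### 4.2 Proof of Theorem 1

We take $C_0$ large. Call $i$ *resonant* if $0<\theta_i\le\gamma/(C_0k)$. Each multiple of $1/r$ in $]0,1[$ occurs $m/r$ times among the $\theta_i$, so there are at least $\gamma m/(2C_0k)$ resonant indices.

Fix one of them and put $\delta=\theta_i$. Then
$$\varepsilon\le\gamma/C_0,\qquad\delta\le2\varepsilon\gamma/C_0.\tag{3}$$
For $j=i-1,i+1,i+2,i+3$ we have $\|jk\|\ge\beta/2$, so these indices lie in $[1,m-1]$. We show that the five quantiles $i-1,\dots,i+3$ cannot all be trapped. With Lemma 2, this proves the theorem.

Suppose that they are, and consider only large $p$. Then $e_j=\xi_j-\theta_j$, where $\xi_j=\mathbf 1_{\{y_j\le0\}}$, and $|d_j|\le2$ for $i\le j\le i+3$. By Lemma 1(b), $e_i$, $e_{i+1}$ and $e_{i+2}$ change sign infinitely often. Since $2\varepsilon\le\beta/2$, (1) gives
$$|y_j|\le1\quad\text{and}\quad|\langle\xi_j\rangle-\theta_j|\le2\varepsilon,\qquad j=i+1,\ i+2.\tag{4}$$

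**Step 1: the neighbour drains the cell.** Let $\alpha=\alpha_{i+1}$ and $W=y_i(z_{i+1})=K+y_{i+1}$. By Lemma 1(a),
$$W'=\alpha W+e_i+\pi,\qquad\pi=-\varepsilon y_{i+1}^+J_{i+1}.\tag{5}$$
We have $\theta_{i+1}=\delta+\theta$. When $\xi_{i+1}=0$,
$$-J_{i+1}=\xi_i+\xi_{i+2}+\omega,\qquad\omega=\lfloor\delta+2\theta\rfloor\in\{0,1\}.$$
Hence $0\le\pi\le4\varepsilon$.

Let $S$ be the set of times at which $\xi_{i+1}=0$ and $-J_{i+1}\ge1$. By (4), its frequency is at least $1-\theta-\delta-2\varepsilon$ if $\omega=1$, and at least $\theta-4\varepsilon$ if $\omega=0$. In both cases it is at least $\kappa/2$. So the times $p\in S$ whose successor $p+b$ in $S$ satisfies $b\le4/\kappa$ have frequency at least $\kappa/4$. For such a pair, (1) and (3) give
$$y_{i+1}^p+y_{i+1}^{p+b}\ge\big|y_{i+1}^{p+b}-y_{i+1}^p\big|\ge\|b\theta\|-b(\delta+2\varepsilon)\ge\beta/2 .$$
Each time belongs to at most two pairs, so
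$$\langle\pi\rangle\ge\varepsilon\gamma/16.\tag{6}$$

**Step 2: the resonant quantile seldom jumps.** Call *kick* a time at which $\xi_i=1$. At a kick following a non-kick, $-\delta<y_i\le0$, and therefore $1-3\delta\le y_i'\le1$. The ratio $\rho=y_i/W$ then starts in $[\varepsilon/2,2\varepsilon]$. Until the next kick, (5) gives
$$\rho-\rho'=\frac{\delta(1-\rho)+\rho\pi}{W'}\in\Big[\frac{\varepsilon\delta}4,\ 2\varepsilon(\delta+8\varepsilon^2)\Big].$$
The intervals between kicks are thus bounded, and
$$\langle\xi_i\rangle\le4\delta+32\varepsilon^2=O(\varepsilon\gamma/C_0).\tag{7}$$

**Step 3: a spacing collapses.** Let $w$ be the mass between $z_i$ and the next observation. This interval lies in cell $i+1$, except at kicks, when it may meet cell $i$. Hence
$$\ln(w'/w)\le\ln\alpha+8\varepsilon\xi_i.$$
Since $e_i\ge-\delta$, (5) gives
$$\ln(W'/W)\ge\ln\alpha+\varepsilon\pi/4-4\varepsilon\delta,$$
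and the left side has average zero. With (3), (6) and (7), we obtain
$$\langle\ln(w'/w)\rangle\le-\varepsilon^2\gamma/64+O(\varepsilon^2\gamma/C_0)\le-\varepsilon^2\gamma/100.$$
This holds for every ultrafilter, so $w^p\to0$. At a kick, trapping requires $y_i\le0<y_i+w$. Therefore $y_i\to0$ along the kicks.

**Step 4: an arithmetic obstruction.** Apply (2) to consecutive kicks $s<t$. Since $t-s$ is bounded, $\Sigma$ takes finitely many values. It tends to zero by Step 3, so it eventually vanishes.

Now $Kr$ is an integer coprime to $r$. Every coefficient is an integer multiple of $r/(Kr)$, and $re_i$ is an integer. So all terms of $\Sigma$ but the last belong to $\mathbb Z[1/(Kr)]$. The last term, $e_i^{t-1}$, does not, because its denominator exceeds one and divides $r$. Hence $\Sigma\ne0$, a contradiction. ∎

**Proof of Corollary 1.** We have $k=n^{1-s}+o(1)$, and this sequence is uniformly distributed modulo one by Fejér's theorem [5]. So $\gamma$ is bounded below outside a set of $n$ of arbitrarily small upper density.

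The integers $n$ sharing a given value of $m$ form a run of length $\Lambda\asymp n^{1-s}$. The number of them with $\gcd(n,m)>n^{s-1/2}$ is $O(\tau(m)(\Lambda n^{1/2-s}+1))$, where $\tau$ counts divisors. This is $o(\Lambda)$, since $\tau(m)=m^{o(1)}$ [4]. For the remaining $n$, $r/k\to\infty$, and Theorem 1 applies. ∎

### 4.3 Proof of Theorem 2

Part (a) follows from Theorem 1, since $r=m$ and $\gamma$ is bounded below.

In (b) we have $m\varepsilon\to0$. The symbol $o(1)$ refers to the sequence of pairs and is uniform in the index and the initial state. Constants may depend on $\theta_*$.

Consider the closed system obtained from (1) by imposing $e_j=\xi_j-\theta_j$, where $\xi_j=\mathbf 1_{\{y_j\le0\}}$, and $\bar\alpha_j=\xi_j\alpha_j+(1-\xi_j)\alpha_{j+1}$. Put $s_j=y_j+\theta_j$. Since $2\varepsilon<1/m$, the conditions $s_j\in\,]0,1]$ are preserved, and we assume them. Then
$$s_j'=s_j+e_j+O(\varepsilon).$$
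A *block* is a set of $m$ consecutive times. As $m$ is prime, $s_j$ is uniformly distributed over each block, up to $o(1)$.

A *window* is a set of $T=m\lceil K/m\rceil$ consecutive times, and $[u]$ denotes the mean of $u$ over a window. The sum of $e_j$ over any subinterval of a window is $O(1)$. In particular $[\xi_j]=\theta_j+O(\varepsilon)$.

**Lemma 3** *In the closed system, for every $j$ and every window,*
$$[y_j^-J_j]\ge c\,\theta_j/m,\qquad[-y_j^+J_j]\ge c\,(1-\theta_j)/m.$$

**Proof.** Suppose first that $\theta\le\theta_j\le1-\theta$. With $\xi_0=0$ and $\xi_m=1$, we have $J_j=2\xi_j-\xi_{j-1}-\xi_{j+1}$, so both averaged quantities are nonnegative. The event $\{\xi_j=1,\xi_{j-1}=0\}$ occupies a proportion at least $\theta-o(1)$ of the window. By uniformity, $y_j^-\ge\theta/2$ on a proportion at least $\theta/2-o(1)$ within it. This gives the first bound. The event $\{\xi_j=0,\xi_{j+1}=1\}$ gives the second.

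The case $\theta_j>1-\theta$ reduces to the case $\theta_j<\theta$ by reflection of the line, the convention at $y_j=0$ playing no role. So let $\theta_j=\ell=a/m$ with $1\le a<R$, and drop the index $j$. Now $J=1+2\xi-\xi_{j-1}-\xi_{j+1}$, which is at least $1$ at the kicks $\{\xi=1\}$. Put $U=1-s_{j+1}'\in[0,1[$. We shall prove
$$[\xi U]\ge\ell/73\ \ (a\ge3),\qquad[\xi U]\ge c\ell\ \ (a\le2),\qquad[y^-]\ge c\ell^2.\tag{8}$$

The last bound gives the first assertion of the lemma. For the second, note that
$$y^+-(y')^+=\ell-\xi+y^--(y')^-+O(\varepsilon),\tag{9}$$
and that $[(y')^-]\le\ell^2+o(\ell)$. Summation by parts gives, for $l=j\pm1$,
$$[y^+e_l]=\big[s_l'\,(y^+-(y')^+)\big]+O(\varepsilon)\ge[\xi(1-s_l')]-\ell/2-\ell^2-o(\ell).$$
Also $-y^+J=y^+(e_{j-1}+e_{j+1}+2\ell)$ and $[y^+]=(1-\ell)^2/2+o(1)$. Hence
$$[-y^+J]\ge[\xi U]-4\ell^2-o(\ell).$$
By (8) this is at least $c\ell$, because $4\ell<1/75$ in all cases and $\ell=o(1)$ when $a\le2$.

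It remains to prove (8). We have $y'-y-e=\varepsilon(y^+d_{j+1}-y^-d_j)$. Between two kicks $y$ decreases, and the partial sums of $d_{j+1}$ are bounded. By Abel summation, these errors add up to $O(\varepsilon)$ over any part of such a cycle. Therefore
$$s^{p+t}\equiv s^p-t\ell+O\big(\varepsilon(t\ell+1)\big)\pmod1,\qquad t\le T.\tag{10}$$
Over a block, $s$ thus runs through a translate of the lattice $m^{-1}\mathbb Z$ modulo one, with errors $o(\ell)$. The kicks are the times at which $s\in\,]0,\ell]$.

*The mean of $\xi U$ for $a\ge3$.* In a block, at least $a-1-o(a)$ consecutive lattice points correspond to kicks. Moving by $u$ lattice points changes $s_{j+1}'$ by $ux+o(1)$ modulo one, where $mx\in\mathbb Z$, $|x|\le1/2$ and $ax\equiv(R+a)/m$.

If $a|x|<1/2$, then $amx=R+a$, so $a$ divides the prime $R$, which is impossible. Hence $\lfloor a/2\rfloor|x|\ge1/6$, and some $u\le a/2$ satisfies $\|ux\|\ge1/6$.

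There are at least $a/6-o(a)$ pairs of kicks at lattice distance $u$. In each pair, the two values of $U$ add up to at least $1/6-o(1)$. Each kick is in at most two pairs, so $[\xi U]\ge\ell/72-o(\ell)$.

*The mean of $\xi U$ for $a\le2$.* For fixed integers $(\lambda,\mu)\ne(0,0)$, the number
$$\lambda\theta_{j+1}+\mu\theta_{j+2}=(\lambda+2\mu)\theta+(\lambda+\mu)\ell$$
is eventually not an integer. By Weyl's criterion [5], $(s_{j+1},s_{j+2})$ is asymptotically uniform on the square over each block. The block mean of $|e_j|$ is $o(1)$. So the block mean of $y_{j+1}^+d_{j+2}-y_{j+1}^-d_{j+1}$ tends to
$$V=\tfrac12\theta_*(1-\theta_*)^2-\tfrac12\theta_*^2(1-\theta_*)>0.$$
Thus $s_{j+1}$ advances by $m\varepsilon(V+o(1))$ modulo one every $m$ steps.

By (10), the kicks of a window lie in $O(1)$ residue classes modulo $m$. In each class, $U\le c$ occurs $O(cT/m+1)$ times. There are $aT/m+O(1)$ kicks, so for small $c$ at least half of them have $U>c$.

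*The mean of $y^-$.* If $a\ge2$, each block has at least $a/2$ lattice points in $[\ell/8,7\ell/8]$. They give kicks with $y^-\ge\ell/9$.

Let $a=1$. By (10), the cycle from one kick to the next has length $m+O(1)$. Summation by parts and (9) give, over this cycle,
$$\sum y^+d_{j+1}=\sum y^+e_{j+1}+\ell\sum y^+=\big(\tfrac12-s_{j+1}'\big)+\tfrac12+o(1)=U+o(1),$$
where $s_{j+1}'$ and $U$ are taken at the initial kick. From kick to kick, $my^-$ therefore moves modulo one by $-m\varepsilon(U+o(1))$.

By the bound on $[\xi U]$, its total displacement over a window is at least some constant $c\in\,]0,1[$. Each move is at most $2m\varepsilon$. So $my^-\ge c/8$ at a number of kicks of order at least $K/m$. This proves (8). ∎

We return to the true system. Let $w_j$ and $\tilde w_j$ be the masses of the spacings to the right and to the left of $z_j$. As long as $w_j>\theta_j$ and $\tilde w_j>1-\theta_j$ for all $j$, all $|e_j|$ are less than one and the $y_j$ follow the closed system. Moreover,
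$$w_j'=\alpha_{j+1}w_j+\varepsilon y_j^-J_j,\qquad\tilde w_j'=\alpha_j\tilde w_j-\varepsilon y_j^+J_j.$$
The product of any $\alpha_l$ over a subinterval of a window is $1+O(\varepsilon)$, and $y_j^-\le\theta_j$.

Suppose that $w_j\ge A\theta_j$ at the start of a window. Then $w_j\ge(A/2-C)\theta_j$ throughout it. At its end, Lemma 3 gives
$$w_j\ge\big((1-C\varepsilon)A+c/m-C\varepsilon\big)\theta_j.$$
Take $A=2C+4$. The first lower bound exceeds $\theta_j$, and the second is at least $A\theta_j$ because $m\varepsilon\to0$. The same holds for $\tilde w_j$, with $1-\theta_j$ in place of $\theta_j$.

By induction, $|e_j^p|<1$ for all $j$ and $p$, provided that initially $0<s_j<1$ and $w_j,\tilde w_j>A$. For large $k$, these conditions define a nonempty open set of samples. ∎

### 4.4 Proof of Theorem 3

Here $K=Q/2+\eta$ with $\eta=1/(2m)$. We fix a small absolute constant $a$ and take $Q$ large. The letter $C$ denotes absolute constants, and $o(1)$ refers to $m\to\infty$ with $Q$ fixed. Put $M=aK$. We show that the following cannot hold for all large $p$:
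$$|e_i|\le M\ \text{ for all } i,\qquad|y_i|\le M\ \text{ for odd } i\le2Q^2.\tag{11}$$

This implies both assertions, with $c\le a/3$. Suppose first that eventually all $|y_i|\le cK$, and put $z_0=-\infty$, $z_m=\infty$. The part of $[z_{i-1},z_i]$ in cell $i$ has mass at least $(1-2c)K$, and at most $(1+2c)K$ one step later. So $\alpha_i\le2$, and (1) gives $|e_i|\le3cK$. Thus (11) holds.

Suppose instead that eventually all $|e_i|\le c\sqrt k$. For odd $i\le2Q^2$, the excess changes sign infinitely often by Lemma 1(b), and $|e_i|\ge1/3\ge2c^2$. By (1), eventually $|y_i|\le c\sqrt k$, and (11) holds again.

Assume (11) from now on. Every cell contains a fixed interval, and $|\alpha_i-1|\le2a$. We consider only indices $i\le2Q^2$, for which $e_i\in\mathbb Z+i/2-i\eta$. Say that an even quantile *rests* when $e_i=-i\eta$. During a rest $q_i$ increases, and every rest ends by Lemma 1(b). At the first time after a rest, called an *exit*,
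$$e_i\ge1-i\eta,\qquad-i\eta<y_i\le0.$$

**Step 1: exits have frequency $o(1)$.** Fix $T$, and suppose that two exits $s<t$ of the same quantile satisfy $t-s\le T$. By (2), $\Sigma=o(1)$.

Up to $o(1)$, each $e_i^p$ is an integer, and $e_i^s$ is an integer in $]0,Q[$. Each coefficient is, up to $o(1)$, of the form $2N/Q$ with an integer $0<N<Q$. Since $Q$ is prime, $Q^{t-s-1}\Sigma$ is within $o(1)$ of an integer not divisible by $Q$. This is impossible for large $m$, and $T$ was arbitrary.

**Step 2: the second quantile rests with frequency $o(1)$.** By Step 1, it suffices to bound the length of its rests independently of $m$. Let $W=K-y_1\in[K/2,2K]$. During a rest,
$$W'=\alpha_2W+y_1^-(\alpha_1-\alpha_2)+2\eta.$$
Here $\alpha_1-\alpha_2\ge\varepsilon$ if $y_1\le0$, and $\alpha_2\ge1+\varepsilon/3$ otherwise. As $W$ is bounded, any $T_1=T_1(Q)$ consecutive times of a rest include one with $y_1\le0$.

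Between two successive such times, the product of the $\alpha_2$ is within $o(1)$ of an even integer divided by a power of the odd number $Q$. It thus differs from $1$ by at least $Q^{-T_1}-o(1)$. Since $W=K+y_1^-$ at both times, one of the two values of $y_1^-$ exceeds a positive constant depending only on $Q$.

Consequently $W/\prod\alpha_2$ is nondecreasing during a rest, and gains a fixed factor larger than one every $2T_1$ steps. So for some $T_2=T_2(Q)$, the product of the $\alpha_2$ over any $T_2$ consecutive times of a rest is at most $1/(4K)$.

Let $x$ be a point that stays in cell $2$. After a rest of length at least $T_2$, Lemma 1(a) gives $y_2(x)\ge-1/4-o(1)$ at the exit. Since then $e_2\ge1-2\eta$, we get $y_2(x)'>0$, a contradiction.

**Step 3: an energy estimate.** The series $\sum_{p\ge1}p^{-2}B^pg$ is integrable. In each spacing $]X_{(l)},X_{(l+1)}[$ we may therefore choose a point $x_l$ at which it converges and $g(x_l)>0$. The logarithm of the coefficient applied at $x_l$ then has nonpositive average.

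For $|l-ik|\le M+3$, the point $x_l$ lies in cell $i$ or $i+1$. Put $h_{il}=1$ or $-1$ accordingly. Let $E_i=\langle d_i^2+d_{i+1}^2\rangle$. From $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$\langle h_{il}J_i\rangle+\langle d_i+d_{i+1}\rangle\le2\varepsilon E_i,\qquad\langle d_i\rangle\le\varepsilon\langle d_i^2\rangle,\tag{12}$$
the second inequality coming from a point that stays in cell $i$.

Put $L=\sqrt a\,K$ and $v_i=\exp(-i/L)$. Sums below run over $1\le i\le Q^2$. The terms created by this truncation are $O(Q^Ce^{-Q})$ and are omitted. Let $Z=\sum v_iE_i$, so that $\sum v_i\langle|d_i|\rangle\le C\sqrt{LZ}$.

For odd $i$, (1) and (11) give $|\langle e_i\rangle|\le a\langle|d_i|+|d_{i+1}|\rangle$. For even $i$, (12) gives $\langle e_i\rangle\ge\langle e_{i+1}\rangle-2a\langle|d_{i+1}|\rangle$. Also $\langle e_1\rangle\le\varepsilon E_1$. Hence
$$\sum v_i\langle d_i+d_{i+1}\rangle=\sum_{i\ge2}(v_{i-1}-v_{i+1})\langle e_i\rangle-v_2\langle e_1\rangle\ge-Ca\sqrt{Z/L}-C\varepsilon Z.$$
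So, whenever each $h_i$ is a fixed convex combination of the $h_{il}$,
$$\sum v_i\langle h_iJ_i\rangle\le C\big(a\sqrt{Z/L}+\varepsilon Z\big).\tag{13}$$

First let $h_i$ be the mean of the $h_{il}$ over $|l-\lfloor ik\rfloor|\le M_1=\lceil M\rceil+1$. Then $(2M_1+1)h_i=2e_i+O(1)$. Denoting the second difference in $i$ by $\Delta$, we have
$$2e_iJ_i=d_i^2+d_{i+1}^2-\Delta(e^2)_i,\qquad\sum v_i\Delta(e^2)_i\le CM^2/L.$$
Thus (13) yields $Z\le CM^2/L+C\sqrt{LZ}+CaZ$. It follows that $Z\le CL$, and the right side of (13) is at most $C\sqrt a$.

**Step 4: the contradiction.** We now choose $h_0=0$ and the following $h_i$.

- For even $i$, let $h_i=h_{i,\lfloor ik\rfloor}$. It is the sign of $e_i$ outside rests, and it changes at most once during a rest.
- For odd $i$, let $h_i$ be the mean of $h_{i,\lfloor ik\rfloor}$ and $h_{i,\lfloor ik\rfloor+1}$. Then $h_ie_i\ge0$, and $h_i$ is the sign of $e_i$ when $|e_i|>1$.

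Put $\Gamma_i=(h_i-h_{i-1})(v_{i-1}e_i-v_ie_{i-1})$. Expanding gives
$$\sum v_ih_iJ_i=\sum\Gamma_i-\sum(\Delta v)_ih_ie_i.$$
The last sum is $O(M/L)$. By (13),
$$\sum\langle\Gamma_i\rangle\le C\sqrt a.\tag{14}$$

Let $i$ be odd and $j=i\pm1\ge2$. The term joining $i$ and $j$ is $\Gamma=(h_j-h_i)(v_ie_j-v_je_i)$. If $j$ does not rest, then $|e_j|\ge1-o(1)$, and $h_i\ne h_j$ implies $h_je_i\le1/2+o(1)$. In this case, therefore,
$$\Gamma\ge\tfrac13v_i|h_j-h_i|\,|e_j|.\tag{15}$$
Since $\Gamma_1=h_1e_1\ge|h_1|/3$, Step 2 gives
$$\langle\Gamma_1+\Gamma_2\rangle\ge1/4-o(1).\tag{16}$$

If $j$ rests, then $\Gamma=v_j(h_i+\sigma)e_i+o(1)$, where $\sigma=-h_j$. Let $\Phi(y)=(y+1)^++(y-1)^+$. Let $b_i$ be the sum of those $|e_{i\pm1}|$ for which $e_ie_{i\pm1}<0$. We claim that
$$(h_i+\sigma)e_i\ge\Phi(\sigma y_i')-\Phi(\sigma y_i)-2\varepsilon(1+|d_i|+|d_{i+1}|)-2ab_i-o(1).\tag{17}$$
By symmetry we may take $\sigma=1$. Note that $\Phi$ is nondecreasing, with slopes $0$, $1$ and $2$.

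- If $e_i>0$, put $\tilde y=\max(y_i,-1)\in[-1,0]$. Then $\Phi(\tilde y)=\Phi(y_i)$ and $y_i'\le\tilde y+e_i+\varepsilon|d_i|$. The increment $\Phi(\tilde y+e_i)-\Phi(\tilde y)$ equals $e_i$ if $e_i<1$, and is at most $2e_i$ in any case. So it is at most $(h_i+1)e_i$.
- If $e_i<0$, the left side of (17) is at least $-1/2-o(1)$. Moreover,
$$y_i'=y_i+(1-\varepsilon y_i)e_i+\varepsilon y_ie_{i+1}\le y_i-\tfrac12(1-\varepsilon y_i)+ab_i+o(1).$$
Subtracting $\frac12(1-\varepsilon y_i)$ from $y_i$ lowers $\Phi$ by at least $1/2-\varepsilon$ if $0<y_i\le2$, and by at least $1-a$ if $y_i>2$.

This proves (17).

Sum (17) over the maximal intervals during which $j$ rests and $h_j$ is constant. The $\Phi$ terms telescope and leave $O(M)$ per interval. By Step 1, their contribution to the average is $o(1)$. A resting neighbour contributes $o(1)$ to $b_i$. The contribution of any other neighbour is absorbed by its own term (15), because opposite signs force $|h_j-h_i|\ge1$ and $a$ is small. Thus, for odd $i\ge3$,
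$$\langle\Gamma_i+\Gamma_{i+1}\rangle\ge-C\varepsilon v_i\big(1+\langle|d_i|+|d_{i+1}|\rangle\big)-o(1).$$
These lower bounds add up to at least $-C\varepsilon(L+\sqrt{LZ})-o(1)\ge-C\sqrt a-o(1)$. With (14) and (16), we obtain
$$1/4\le C\sqrt a+o(1),$$
which is false for small $a$ and large $m$. Theorem 3 is proved. ∎
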